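\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Uad}{U_h^{\textup{ad}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Solving discretized Dirichlet boundary control problems with uncertain data
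and convex state constraints at a cost nearly linear in the number of mesh nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stochastic Galerkin discretization of an elliptic Dirichlet boundary
control problem in which control bounds and convex pointwise state constraints, such as
almost sure bounds, are imposed together. The domain is a Lipschitz polytope of
dimension $d=2,3$ with a quasi-uniform mesh of size $h$. The diffusion coefficient is
only measurable, bounded and uniformly positive, and the regularization parameter may
vanish. We prove that every feasible problem can be solved to tolerance $\varepsilon$
with $h^{-d}$ operations and constraint tests, up to a factor that is polynomial in the
number of stochastic modes and in the logarithms of $1/h$, $1/\varepsilon$ and the size
of the data. The algorithm is randomized, assumes exact real arithmetic, and uses fast
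matrix multiplication if $d=3$. For $d=2$ and a fixed stochastic space, we also show
that problems with nonconvex constraints or discrete controls can be solved globally,
to tolerance $\varepsilon$, at quasi-polynomial cost.
\end{abstract}

\section{Introduction}\label{sec:intro}

A control often has to be chosen before the material parameters of a system are known
precisely. In many applications it must also keep the state within safe limits. If a
workpiece is heated through its surface, for example, the temperature should follow a
target and must nowhere exceed a critical value, whatever the conductivity turns out to
be. A model problem is to find a deterministic control $u$ that minimizes
\begin{equation}\label{eq:obj}
 \cJ(y,u):=\frac12\,\E\,\|y-y^d\|_{L^2(\cD)}^2+\frac\alpha2\,\|u\|_{L^2(\partial\cD)}^2
\end{equation}
subject to the state equation
\begin{equation}\label{eq:pde}
 -\nabla\cdot(a\nabla y)=f\quad\text{in }\cD,\qquad y=u+b\quad\text{on }\partial\cD,
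\end{equation}
with random $a$, $f$, $b$, and to the constraints
\begin{equation}\label{eq:bounds}
 u_a\le u\le u_b\quad\text{on }\partial\cD,\qquad
 y_a\le y\le y_b\quad\text{in $\cD$, almost surely}.
\end{equation}

Winkler and Y\"ucel \cite{WY} analyze a stochastic Galerkin discretization of this
problem without the state constraints. They solve it by a primal-dual active set
strategy with Schur complement preconditioners, aiming at robustness in $\alpha$ and in
the discretization parameters. They name almost sure and probabilistic state constraints
as a subject for further study. For state constrained Dirichlet control with
deterministic data we refer to \cite{Mateos,MN}, and for numerical methods for state
constraints under uncertainty to \cite{GHP,KSS}. We ask how much more it costs to solve
the whole constrained problem than to solve the state equation once.

Much of the work on fast solvers for constrained control concerns preconditioners for a
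single Newton system; see \cite{PST} and the recent papers \cite{AKR,HH,LOW}. This does
not bound the number of Newton steps, which for active set methods can grow under mesh
refinement \cite{PH}. Worst-case bounds for the whole optimization are available in the
theory of algorithms. Bound constrained quadratic programs whose Hessian is a graph
Laplacian can be solved in nearly linear time \cite{CPW}, but
\eqref{eq:obj}--\eqref{eq:bounds} is not of this form. Linear programs with $n$
variables and separators of size $n^s$ can be solved with about $n+n^{1/2+2s}$
operations \cite{DGLSY}. On a mesh of size $h$ this is $h^{-3}$ for $d=2$ and
$h^{-11/2}$ for $d=3$, whereas the input has size $h^{-d}$.

Our main result, Theorem~\ref{thm:main}, attains the optimal power of $h$. Let $\cD$ be
a Lipschitz polytope in dimension $d=2,3$ with a quasi-uniform mesh, let
$0<a_{\min}\le a\le a_{\max}$, and let $N_\xi$ be the number of stochastic modes. At each
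node we allow an arbitrary convex Lipschitz constraint on the random value of the state.
If the discrete problem is feasible, a randomized algorithm finds an admissible control
which is optimal up to $\varepsilon$, and violates the state constraints by at most
$\varepsilon$, with
\[
 C\,h^{-d}\,(N_\xi\log\Lambda)^c
\]
real arithmetic operations and constraint tests. Here $c$ is an absolute constant,
$\Lambda$ bounds $1/h$, $1/\varepsilon$, $N_\xi$ and the data, and fast matrix
multiplication is used if $d=3$. We assume neither convexity of $\cD$, nor smoothness of
$a$, nor $\alpha>0$, nor any structure of the active sets. We know of no earlier bound
of this order for boundary control with pointwise state constraints, even for the
Poisson equation with deterministic data.

There are two further results under the same assumptions on $\cD$, the mesh and $a$. If
the data depend affinely on a fixed number of uniformly distributed parameters, the
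problem without any stochastic discretization, with state bounds for every parameter
value, is solved at the cost $h^{-d}$ times a power of $\log\Lambda$
(Corollary~\ref{cor:param}). If $d=2$ and $N_\xi$ is fixed, nonconvex Lipschitz
constraints, such as pointwise chance constraints, and discrete control values can be
treated globally at a cost quasi-polynomial in $\Lambda$ (Theorem~\ref{thm:nonconvex}).

The proof uses that a boundary control changes the state only by a discrete harmonic
function. On a Whitney cube, such functions lie close to a space of polylogarithmic
dimension per stochastic mode. This is known from hierarchical matrices and multiscale
methods \cite{BL,BH,FMP}, and it also underlies boundary concentrated finite elements
\cite{KM}. It reduces the problem to about $h^{1-d}$ unknowns, but $h^{-d}$ constraints
remain, and we cannot afford to inspect them in every iteration. We therefore collect
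the constraints of each Whitney cube in one convex body and weight its barrier by the
surface area of the cube. With these weights an interior point method needs about
$h^{(1-d)/2}$ steps, and large cubes move so slowly that they are rarely inspected. The
method is a variant of the robust interior point methods of \cite{CLS,LSZ}; block
weights and dyadic update schedules appear in \cite{DLY}, and oracle bounds for block
problems in \cite{DJLPY}. We use the entropic barrier \cite{BE} and evaluate it by
sampling, as in \cite{AH,BdK}. The Newton systems are solved by nested dissection
\cite{George} with low-rank updates, following \cite{DGLSY}. What is new is the
reduction of the control problem and the choice of weights which brings all costs down
to $h^{-d}$.

Section~\ref{sec:model} states the discrete problem and the assumptions. The reduction
is carried out in Section~\ref{sec:reduction}. Section~\ref{sec:path} analyzes the
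interior point method and Section~\ref{sec:linear} its linear systems. The main results
are proved in Section~\ref{sec:complexity}, and Section~\ref{sec:conclusion} discusses
their limitations.

\section{Stochastic Dirichlet control problem with state constraints}\label{sec:model}

The random data depend on a parameter $\xi$ in a probability space $\Gamma$. For
$B\subset\cD$ we write $\|\cdot\|_B$ for the norm of $L^2(\Gamma;L^2(B))$. The Euclidean
norm is $|\cdot|$ and the spectral norm of a matrix is $\|\cdot\|$.

\begin{assumption}\label{asm:pde}
The domain $\cD\subset\R^d$, $d\in\{2,3\}$, is a bounded Lipschitz polytope. It carries
a conforming, shape regular and quasi-uniform simplicial mesh with largest element
diameter $h$. The coefficient $a$ is measurable and
$0<a_{\min}\le a\le a_{\max}<\infty$ on $\cD\times\Gamma$. Moreover $\alpha\ge0$ and
$u_a<u_b$.
\end{assumption}

We use the discretization of \cite{WY}. Let $Y_h$ be the space of continuous piecewise
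linear functions, with nodes $x_i$ and nodal basis $\phi_i$. Put
$V_h=Y_h\cap H_0^1(\cD)$, $U_h=Y_h|_{\partial\cD}$ and
$\Uad=\{u\in U_h:u_a\le u\le u_b\}$. Let $\cS\subset L^2(\Gamma)$ be any space with an
orthonormal basis $\psi_1=1,\psi_2,\dots,\psi_{N_\xi}$. We identify $\cS$ with
$\R^{N_\xi}$, so that $\psi_1$ is the unit vector $e_1$, and we identify
$y\in Y_h\otimes\cS$ with the vector of its nodal values $y_i\in\R^{N_\xi}$. Let
$b_i\in\R^{N_\xi}$ be the nodal values of the discrete boundary noise. The state
$y=y(u)$ of $u\in U_h$ is defined by
\begin{equation}\label{eq:state}
 y_i=u(x_i)\,e_1+b_i\quad(x_i\in\partial\cD),\qquad
 a[y,v]:=\E\int_\cD a\,\nabla y\cdot\nabla v=\E\int_\cD f\,v
 \quad\forall v\in V_h\otimes\cS.
\end{equation}
We write the second equation as $\cK y=\boldsymbol f$. The rows of $\cK$ belong to
interior nodes, and $\cK_{\rm II}$ is the square part whose columns also belong to
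interior nodes. We have the standard estimates
\begin{equation}\label{eq:cond}
 C^{-1}h^{d/2}|y|\le\|y\|_\cD\le Ch^{d/2}|y|,\qquad
 \|\cK\|\le Ch^{d-2},\qquad\|\cK_{\rm II}^{-1}\|\le Ch^{-d}.
\end{equation}
Given functions $g_i:\R^{N_\xi}\to\R$, the discrete problem is
\begin{equation}\label{eq:ocp}
 \min_{u\in\Uad}\ j(u):=\cJ(y(u),u)\qquad\text{subject to}\qquad
 g_i(y_i(u))\le0\quad\text{for all nodes }x_i.
\end{equation}
A control in $\Uad$ that satisfies these constraints is called feasible. We fix a
tolerance $\varepsilon\in(0,1)$.

\begin{assumption}\label{asm:data}
The functions $g_i$ are Lipschitz continuous. The number $\Lambda\ge3$ is an upper bound
for their Lipschitz constants and for
\[
 h^{-1},\ \varepsilon^{-1},\ N_\xi,\ \alpha,\ |u_a|,\ |u_b|,\ (u_b-u_a)^{-1},\
 \|f\|_\cD,\ \|y^d\|_\cD,\ |b_i|,\ |g_i(0)|.
\]
\end{assumption}

\begin{assumption}\label{asm:convex}
The functions $g_i$ are convex.
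\end{assumption}

If $\cS\subset L^\infty(\Gamma)$, the almost sure bounds in \eqref{eq:bounds} correspond
to
\begin{equation}\label{eq:as}
 g_i(v)=\esssup_{\xi\in\Gamma}\ \max\{v(\xi)-y_b(x_i),\ y_a(x_i)-v(\xi)\}.
\end{equation}
Bounds on the mean, the standard deviation or the conditional value-at-risk of $y_i$ are
further convex examples. At unconstrained nodes we take $g_i=0$.

Our algorithms receive the mesh and the assembled matrices and vectors. They access $g_i$
only through \emph{tests}, which decide for given $v$ and $s$ whether $g_i(v)\le s$. An
\emph{operation} is an exact real arithmetic operation, a comparison, a rounding, an
evaluation of $\exp$ or $\log$, or the generation of a uniform or Gaussian random number.

The generic constant $C$ depends only on $\cD$, the mesh constants, $a_{\min}$ and
$a_{\max}$. We write $\Ot(X)$ for a quantity bounded by $C(N_\xi\log\Lambda)^cX$ with an
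absolute constant $c$. A quantity is \emph{polynomially bounded} if it is at most
$\Lambda^C$. A statement holds \emph{with high probability} if its failure probability
can be made smaller than any fixed power of $1/\Lambda$ by enlarging the constants.

\section{Reduction to a problem of boundary size}\label{sec:reduction}

In this section only Assumptions~\ref{asm:pde} and \ref{asm:data} are used.

\subsection{Whitney cells}

Choose Cartesian coordinates such that no facet of $\partial\cD$ is parallel to a
coordinate hyperplane. The \emph{size} of a cube $T$ is its side length divided by $h$,
and $tT$ is the concentric cube dilated by $t$. We call $T$ \emph{inner} if
$\overline{3T}\subset\cD$. Start with a half-open cube which contains $\overline\cD$ and
whose size is a power of two, at most $C/h$. Subdivide dyadically every cube that is not
inner and has size greater than one, and discard the cubes without nodes. This gives a
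tree $\fT$ of depth at most $C\log\Lambda$.

We partition the nodes into \emph{cells}. The nodes of an inner leaf form one cell, and
every other node is a cell by itself. In particular, every boundary node is a cell,
called a boundary cell. The size $\ell_Q$ of a cell $Q$ is the size of its leaf. By
quasi-uniformity, $Q$ has at most $C\ell_Q^d$ nodes and a leaf contains at most $C$
cells. Two cells are \emph{neighbours} if they contain nodes at distance at most $2h$.
The \emph{interface} $I(T)$ of $T\in\fT$ consists of the cells in $T$ that have a
neighbour outside $T$.

\begin{lemma}\label{lem:cells}
\begin{enumerate}[label=\alph*)]
\item The tree $\fT$ has at most $C(\ell h)^{1-d}$ cubes of size $\ell$. In particular,
there are at most $Ch^{1-d}$ cells.
\item Every cell has at most $C$ neighbours.
\item If $T\in\fT$ has size $k$, then $I(T)$ has at most $Ck^{d-2}\log\Lambda$ cells.
\end{enumerate}
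\end{lemma}
\begin{proof}
A subdivided cube meets $\overline\cD$ and is not inner, so the closure of its triple
meets $\partial\cD$. Hence every cube of size $\ell$ in $\fT$ lies within distance
$C\ell h$ of $\partial\cD$. This proves a).

If $\ell_Q>1$, the leaf of $Q$ is inner and has distance at least $\ell_Qh$ from
$\partial\cD$. For a neighbour $Q'$ this gives $\ell_Qh\le2h+C\ell_{Q'}h$. Neighbours
therefore have comparable sizes, and b) follows.

A cell of size $\ell$ in $I(T)$ lies within distance $C\ell h$ of a facet of $T$ and of
a facet of $\partial\cD$. The hyperplanes of these facets meet at an angle bounded from
below. So the cell lies within distance $C\ell h$ of their intersection, which has
dimension $d-2$. There are at most $C(k/\ell)^{d-2}$ such cells in $T$. Summation over
$\ell=1,2,4,\dots,k$ gives c).
\end{proof}

\subsection{Local approximation spaces}

We call $v\in Y_h\otimes\cS$ \emph{harmonic} in $B\subset\cD$ if $a[v,\phi_i\psi]=0$ for
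all $x_i\in B$ and $\psi\in\cS$. Let $T$ be an inner leaf of size at least $16$, and let
$\varphi$ be a vector of values at the nodes in $3T$. There is a unique $v$ that is
harmonic in $2T$, equals $\varphi$ at the nodes in $3T\setminus2T$ and vanishes at the
nodes outside $3T$. We denote its values at the nodes in $T$ by $\cE_T\varphi$. If a
function is harmonic in $\cD$, then $\cE_T$ maps its values in $3T$ to its values in $T$.

The next lemma is a version of the approximation results in \cite{BL,BH,FMP}. The use of
vanishing local means goes back to dimension bounds for harmonic functions,
cf.~\cite{Kleiner}.

\begin{lemma}\label{lem:svd}
Let $p\ge1$ be an integer and $T$ an inner leaf of size $\ell\ge16p$. Then
$|\cE_T\varphi|\le Ch^{-2}2^{-p}|\varphi|$ for all $\varphi$ in a subspace of
codimension at most $CN_\xi p^d$.
\end{lemma}
\begin{proof}
Let $v$ be the function that defines $\cE_T\varphi$. By \eqref{eq:cond},
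$|v|\le Ch^{-2}|\varphi|$. Put $\delta=\ell h/(4p)\ge4h$ and let $B_k$, $0\le k\le p$,
be the cube concentric with $T$ of side length $\ell h+2(p-k)\delta$. Thus
$B_0=\frac32T$ and $B_p=T$.

For $k<p$ choose $\chi\in Y_h$ with $0\le\chi\le1$, $\chi=1$ on $B_{k+1}$, support in
$\overline{B_k}$ and $|\nabla\chi|\le C/\delta$. Let $I_h$ be the nodal interpolation.
Since $\chi$ is deterministic, $I_h(\chi^2v)$ belongs to $V_h\otimes\cS$, and
$a[v,I_h(\chi^2v)]=0$. On an element $K$ both $\chi$ and $v$ are affine in $x$, so
\[
 \|\nabla(\chi^2v-I_h(\chi^2v))\|_K\le Ch\,\|\nabla^2(\chi^2v)\|_K
 \le Ch\,\big(\delta^{-2}\|v\|_K+\delta^{-1}\|\chi\nabla v\|_K\big).
\]
With the inverse inequality $h\|\nabla v\|_K\le C\|v\|_K$ we obtain
\[
 |a[v,\chi^2v]|\le C\delta^{-2}\|v\|_{B_k}^2
 +C\delta^{-1}\|v\|_{B_k}\|\chi\nabla v\|_\cD .
\]
On the other hand,
$a[v,\chi^2v]\ge a_{\min}\|\chi\nabla v\|_\cD^2
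-C\delta^{-1}\|v\|_{B_k}\|\chi\nabla v\|_\cD$. Young's inequality gives the Caccioppoli
estimate
\begin{equation}\label{eq:cacc}
 \|\nabla v\|_{B_{k+1}}\le C_1\delta^{-1}\|v\|_{B_k}.
\end{equation}

Let $M=\lceil2C_1\rceil$ and divide $B_0$ into $(6Mp)^d$ cubes of side length
$\delta/M$. Every $B_k$ is a union of such cubes. Require that each stochastic mode of
$v$ has mean zero on each of them. These are $N_\xi(6Mp)^d$ linear conditions on
$\varphi$. Under these conditions, the Poincar\'e inequality and \eqref{eq:cacc} yield
\[
 \|v\|_{B_{k+1}}\le\frac{\delta}{M}\,\|\nabla v\|_{B_{k+1}}\le\frac12\,\|v\|_{B_k}.
\]
All elements with a node in $T$ lie in $B_{p-1}$. Hence
$|\cE_T\varphi|\le Ch^{-d/2}\|v\|_{B_{p-1}}\le C2^{-p}|v|$.
\end{proof}

We compute the local spaces from random boundary values, as in \cite{BS,HMT}.

\begin{lemma}\label{lem:basis}
Let $\eta\in(0,1)$ with $1/\eta$ polynomially bounded. With high probability,
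$\Ot(h^{-d})$ operations suffice to compute
\begin{enumerate}[label=\alph*)]
\item a vector $y^0$ with boundary values $b_i$ and $|y^0-y(0)|\le\eta$;
\item a matrix $Z=\operatorname{diag}(Z_Q)$ with orthonormal columns and one block per
cell, such that every block has $\Ot(1)$ columns, $Z_Q=e_1$ for boundary cells, and
\[
 |v-ZZ^\top v|\le\eta\,|v|\qquad\text{for all }v=y(u)-y(0),\ u\in U_h.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the principal submatrix of $\cK_{\rm II}$ for a set of $n$ nodes. It is
spectrally equivalent to $h^{d-2}$ times $N_\xi$ copies of the corresponding submatrix
of the graph Laplacian of the mesh. By \cite{ST}, a symmetric diagonally dominant system
with $m$ nonzero entries can be solved to relative accuracy $\zeta$ in the energy norm
in expected time $O(m\log^cm\,\log(1/\zeta))$. A preconditioned Richardson iteration,
with restarts of the inner solver, therefore solves the stochastic Galerkin system to
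accuracy $\Lambda^{-C}$ in $\Ot(n)$ operations with high probability. This proves a).

For b), let $p=\lceil C_2\log\Lambda\rceil$ with $C_2$ to be chosen. Let
$\zeta=Ch^{-2}2^{-p}$ and $k=\lceil CN_\xi p^d\rceil$ be the two bounds of
Lemma~\ref{lem:svd}. For a cell of interior nodes with at most $k$ unknowns we take
$Z_Q=I$. After enlarging the constant in $k$, this covers all such cells with
$\ell_Q<16p$.

For a remaining cell with leaf $T$, draw a standard Gaussian matrix $G$ with $k$ columns
and compute $X$ with $\|X-\cE_TG\|\le\zeta$. Let the columns of $Z_Q$ be an orthonormal
basis of the range of $X$. This costs $\Ot(\ell_Q^d)$ operations, and
$\sum_Q\ell_Q^d\le Ch^{-d}$.

Let $V$ contain the first $k$ right singular vectors of $\cE_T$. Then $G_1=V^\top G$ is
a square standard Gaussian matrix, and the reciprocal length of each row of $G_1^{-1}$
is distributed as the modulus of a standard Gaussian. All dimensions are at most
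$CN_\xi h^{-d}$. So $\|G\|$ and $\|G_1^{-1}\|$ are polynomially bounded with high
probability, independently of $C_2$. Given $\varphi$, put
$\omega=G_1^{-1}V^\top\varphi$. Then $V^\top(\varphi-G\omega)=0$. By
Lemma~\ref{lem:svd} and the min-max principle, the $(k+1)$-st singular value of $\cE_T$
is at most $\zeta$. Consequently
\[
 |\cE_T\varphi-X\omega|\le\zeta\,|\varphi-G\omega|+\zeta\,|\omega|
 \le\Lambda^C2^{-p}\,|\varphi|.
\]
The function $v=y(u)-y(0)$ is harmonic in $\cD$, and its boundary values are multiples
of $e_1$. We apply the last estimate to its values in $3T$, sum over the cells and choose
$C_2$ large enough.
\end{proof}

\subsection{The reduced problem}

By \eqref{eq:cond} and Assumption~\ref{asm:data} there is a polynomially bounded number
$R_0\ge\Lambda$ with the following properties. It bounds the number of nodes, $\|\cK\|$
and $\|\cK_{\rm II}^{-1}\|$. For every $u\in\Uad$ it also bounds $|y(u)|$,
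$|y(u)-y(0)|$, $j(u)$ and the Lipschitz constant of $\cJ(\cdot,u)$ on the Euclidean unit
ball around $y(u)$. Put
\[
 \Theta=\frac{4R_0^3}{\varepsilon},\qquad\eta=\frac{\varepsilon}{24\,\Theta R_0^3},
\]
and take $y^0$ and $Z$ from Lemma~\ref{lem:basis}. For a coefficient vector $c=(c_Q)$
let $y[c]=y^0+Zc$. Let $u[c]\in U_h$ have the nodal value $c_Q$ at each boundary cell
$Q$. Then $y[c]$ and $y(u[c])$ have the same boundary values, and for $x_i\in Q$ the
value $y_i[c]$ depends only on $c_Q$.

We add one slack variable $s_Q$ per cell, write $z_Q=(c_Q,s_Q)$, and define
\[
 P_Q=\big\{z_Q:\ |c_Q|\le R_0,\quad0\le s_Q\le6R_0^2,\quad
 g_i(y_i[c])\le s_Q\ \text{ for all }x_i\in Q\big\}.
\]
For boundary cells, $|c_Q|\le R_0$ is replaced by $u_a\le c_Q\le u_b$. The reduced
problem is
\begin{equation}\label{eq:reduced}
 \min_{z\in P}\ F(z):=\cJ(y[c],u[c])+\Theta^2\,|\cK y[c]-\boldsymbol f|^2
 +\Theta\sum_Qs_Q,\qquad P=\prod_QP_Q.
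\end{equation}

\begin{lemma}\label{lem:reduction}
Let $u^*$ be any feasible control for \eqref{eq:ocp}.
\begin{enumerate}[label=\alph*)]
\item There is $z\in P$ with $u[c]=u^*$, $s_Q\le1$ for all $Q$, and
$F(z)\le j(u^*)+\varepsilon/4$.
\item If $z\in P$ and $F(z)\le j(u^*)+\varepsilon/2$, then $u=u[c]$ belongs to $\Uad$
and
\begin{equation}\label{eq:goal}
 j(u)\le j(u^*)+\varepsilon,\qquad g_i(y_i(u))\le\varepsilon\quad\text{for all }i.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
a) Take $c=Z^\top(y(u^*)-y(0))$. Then $u[c]=u^*$, $|c|\le R_0$ and
\[
 |y[c]-y(u^*)|\le\eta_1:=2R_0\eta=\frac{\varepsilon}{12\,\Theta R_0^2}.
\]
With $s_Q=R_0\eta_1$ we have $z\in P$ and
\[
 F(z)\le j(u^*)+R_0\eta_1+\Theta^2R_0^2\eta_1^2+\Theta R_0^2\eta_1
 \le j(u^*)+\varepsilon/4.
\]

b) The three terms of $F$ are nonnegative and $F(z)\le2R_0$. Hence $s_Q$ and
$|\cK y[c]-\boldsymbol f|$ are at most $2R_0/\Theta$. Since $y[c]-y(u)$ vanishes on the
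boundary, we get $|y[c]-y(u)|\le2R_0^2/\Theta=\varepsilon/(2R_0)$. It follows that
$j(u)\le F(z)+\varepsilon/2$ and $g_i(y_i(u))\le s_Q+\varepsilon/2\le\varepsilon$.
\end{proof}

We record the structure of \eqref{eq:reduced}. Every block $z_Q$ has dimension at most
$r=\Ot(1)$. The function $F$ is a convex quadratic. Its Hessian $H$ couples only
neighbouring cells and can be assembled in $\Ot(h^{-d})$ operations. If $|c_Q|\le R_0$,
then $|y_i[c]|\le4R_0$ and so $g_i(y_i[c])\le5R_0^2$. Thus $P_Q$ contains all points with
admissible $c_Q$ and $5R_0^2\le s_Q\le6R_0^2$. Consequently there is a polynomially
bounded $R\ge1$ such that
\begin{equation}\label{eq:R}
 \text{$P_Q$ contains a known ball of radius $1/R$},\qquad
 |z_Q|\le R\ \text{ on }P_Q,\qquad|\nabla F|\le R\ \text{ on }P.
\end{equation}
Membership in $P_Q$ can be decided with $\Ot(\ell_Q^d)$ operations and tests.

\section{Path following}\label{sec:path}

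We now add Assumption~\ref{asm:convex}, so that every $P_Q$ is a convex body.

\subsection{The entropic barrier}

Fix a cell $Q$. Let $\mu(\theta)$ and $\Sigma(\theta)$ be the mean and the covariance of
the probability measure on $P_Q$ with density proportional to $e^{-\theta\cdot z}$. We
use the dual pair of norms
\[
 |v|_\theta=\big(v^\top\Sigma(\theta)^{-1}v\big)^{1/2},\qquad
 |v|_\theta^*=\big(v^\top\Sigma(\theta)\,v\big)^{1/2}.
\]
The function $\theta\mapsto\log\int_{P_Q}e^{-\theta\cdot z}\,dz$ has gradient $-\mu$ and
Hessian $\Sigma$, and it is self-concordant \cite{BE}. Up to a reflection, its Legendre
transform is a self-concordant barrier for $P_Q$ with parameter at most $r$
\cite{BE,Chewi}. The standard properties of such functions \cite{NN} read as follows.

\begin{lemma}\label{lem:entropic}
\begin{enumerate}[label=\alph*)]
\item If $|z-\mu(\theta)|_\theta<1$, then $z\in P_Q$.
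\item If $s=|\theta'-\theta|_\theta^*\le1/2$, then
\[
 (1-s)^2\,\Sigma(\theta)\preceq\Sigma(\theta')\preceq(1-s)^{-2}\,\Sigma(\theta),\qquad
 |\mu(\theta')-\mu(\theta)+\Sigma(\theta)(\theta'-\theta)|_\theta\le2s^2.
\]
\item We have $|\theta|_\theta^*\le\sqrt r$, and $\theta\cdot(\mu(\theta)-z)\le r$ for
all $z\in P_Q$.
\end{enumerate}
\end{lemma}

We need $\mu$ and $\Sigma$ only to low accuracy.

\begin{lemma}\label{lem:sampling}
Let $|\theta|$ be polynomially bounded and $\tau\in(0,1)$ with $1/\tau=\Ot(1)$. With high
probability, $\Ot(\ell_Q^d)$ operations and tests yield $\bar\mu$ and $\bar\Sigma$ with
\[
 |\bar\mu-\mu(\theta)|_\theta\le\tau,\qquad
 (1-\tau)\,\Sigma(\theta)\preceq\bar\Sigma\preceq(1+\tau)\,\Sigma(\theta).
\]
\end{lemma}
\begin{proof}
We use the rounding and hit-and-run algorithms of \cite{LV}. For a convex body as in
\eqref{eq:R}, they produce a point whose law is within total variation distance $\zeta$
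of the measure above. The number of operations and membership queries is polynomial in
$r$ and $\log(R(2+|\theta|)/\zeta)$. We take $\zeta=\Lambda^{-C}$. In isotropic
coordinates, the marginals of a log-concave measure have uniformly exponential tails. By
truncation and Hoeffding's inequality, the empirical mean and covariance of $\Ot(1)$
independent samples therefore have the stated accuracy with high probability.
\end{proof}

\subsection{The algorithm}

We give each cell the weight $w_Q=\ell_Q^{d-1}\ge1$ and write
$\|x\|_w^2=\sum_Qw_Qx_Q^2$. By Lemma~\ref{lem:cells},
\begin{equation}\label{eq:weights}
 \bar w:=\sum_Qw_Q\le Ch^{1-d}\log\Lambda,\qquad\ell_Q^d\le Ch^{-1}w_Q.
\end{equation}
The first inequality will bound the number of steps, and the second the cost of
inspecting the constraints. For an iterate $z$ and a parameter $\beta>0$ define
\[
 \theta_Q=\frac{\beta}{w_Q}\,\nabla_{z_Q}F(z),\qquad
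 e_Q=z_Q-\mu_Q(\theta_Q),\qquad\gamma_Q=|e_Q|_{\theta_Q}.
\]
The central path is given by $e=0$. The algorithm increases $\beta$ and keeps every
$\gamma_Q$ small. Let $\kappa>0$ be a sufficiently small absolute constant and put
\[
 \lambda=\frac{\log(8\bar w)}{\kappa},\qquad\tau=\frac{\kappa^2}{\lambda},\qquad
 \sigma=\frac{\kappa\,\tau}{\sqrt{r\bar w}}.
\]
Let $n_*$ be the least integer with
$(1+\sigma)^{n_*}\tau R^{-2}\ge8r\bar w/\varepsilon$, and let
$L=1+\lfloor\log_2n_*\rfloor$. Then
\begin{equation}\label{eq:steps}
 n_*=\Ot(h^{(1-d)/2}).
\end{equation}

To \emph{refresh} a cell $Q$ means to compute $\bar\mu_Q$ and $\bar\Sigma_Q$ by
Lemma~\ref{lem:sampling} at the current $\theta_Q$, and to store
\[
 \bar\beta_Q=\beta,\qquad\bar e_Q=z_Q-\bar\mu_Q,\qquad
 \bar\gamma_Q=|\bar e_Q|_Q,\qquad W_Q=\frac{w_Q}{\bar\beta_Q}\,\bar\Sigma_Q^{-1}.
\]
Here $|v|_Q=(v^\top\bar\Sigma_Q^{-1}v)^{1/2}$, and $|\cdot|_Q^*$ is the dual norm. These
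quantities stay fixed until the next refresh of $Q$. We write
$W=\operatorname{diag}(W_Q)$.

\begin{algorithm}[ht]
\caption{Path following with delayed refreshes}\label{alg:path}
\begin{algorithmic}
\STATE For each cell, let $z_Q$ be the estimate $\bar\mu$ of Lemma~\ref{lem:sampling}
for $\theta=0$.
\STATE Set $\beta=\tau R^{-2}$ and refresh all cells.
\FOR{$t=1,\dots,n_*$}
\STATE Set $\bar E_Q=\exp(\lambda\bar\gamma_Q)$, $\tau_Q=\tau\bar E_Q/\|\bar E\|_w$ and
$\cA=\{Q:\bar\gamma_Q\ge\kappa\}$.
\STATE Set $v_Q=\tau_Q\,\bar e_Q/\bar\gamma_Q$ for $Q\in\cA$ and $v_Q=0$ otherwise.
\STATE Solve $(H+W)\,\Delta z=-Wv$.
\STATE Record the movements $m_Q^t=|\Delta z_Q|_Q+\tau_Q+\sigma\sqrt r$.
\STATE Replace $z$ by $z+\Delta z$ and $\beta$ by $(1+\sigma)\beta$.
\STATE Let $\cR_t$ be the set of cells with $\sum_{t-2^k<s\le t}m_Q^s>\tau/(2L)$ for
some $k\ge0$ such that $2^k$ divides $t$.
\STATE Refresh all cells in $\cR_t$.
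\ENDFOR
\end{algorithmic}
\end{algorithm}

In the next two lemmas we assume that all calls of Lemma~\ref{lem:sampling} in
Algorithm~\ref{alg:path} succeed. In their proofs, $C$ is an absolute constant that does
not depend on $\kappa$.

\begin{lemma}\label{lem:refresh}
At the start of every step, the movements of a cell since its last refresh add up to at
most $\tau$. Moreover $\|m^t\|_w\le3\tau$ for all $t$, and
$\omega_t:=\sum_{Q\in\cR_t}w_Q$ satisfies
\begin{equation}\label{eq:refresh}
 \sum_{t=1}^{n_*}\sqrt{\omega_t}\le7L^2n_*.
\end{equation}
\end{lemma}
\begin{proof}
The steps since the last refresh form a disjoint union of at most $2L$ dyadic intervals.
None of these has triggered a refresh, which gives the first claim. As
$m_Q^s\ge\sigma$, it implies
\begin{equation}\label{eq:beta}
 1\le\beta/\bar\beta_Q\le e^\tau .
\end{equation}
Since $H\succeq0$, we have $\Delta z^\top W\Delta z\le-\Delta z^\top Wv$, and hence
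$\Delta z^\top W\Delta z\le v^\top Wv$. With \eqref{eq:beta} this gives
\[
 \sum_Qw_Q|\Delta z_Q|_Q^2\le e^\tau\sum_Qw_Q\tau_Q^2=e^\tau\tau^2.
\]
Thus $\|m^t\|_w\le(e^{\tau/2}+1+\kappa)\tau\le3\tau$.

The sum of $2^k$ consecutive movements has norm at most $3\tau2^k$. The cells for which
it exceeds $\tau/(2L)$ therefore have total weight at most $36L^24^k$. If $2^{k(t)}$ is
the largest power of two dividing $t$, we get $\omega_t\le48L^24^{k(t)}$. Finally,
$\sum_{t\le n_*}2^{k(t)}\le Ln_*$.
\end{proof}

\begin{lemma}\label{lem:path}
All iterates lie in $P$, and the last one satisfies $F(z)\le\min_PF+\varepsilon/4$.
\end{lemma}
\begin{proof}
Put $E_Q=\exp(\lambda\gamma_Q)$ and $\Psi=\sum_Qw_QE_Q$. We show by induction that
\begin{equation}\label{eq:invariant}
 \Psi\le8\bar w\,e^{\lambda\kappa}=e^{2\lambda\kappa}.
\end{equation}
This implies $\gamma_Q\le2\kappa$, and so $z\in P$ by Lemma~\ref{lem:entropic}\,a).

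The initial point lies in $P$ because $|z_Q-\mu_Q(0)|_0\le\tau$. By \eqref{eq:R},
$|\theta_Q|_0^*\le R|\theta_Q|\le\tau$. Lemma~\ref{lem:entropic}\,b) gives
$\gamma_Q\le C\tau\le\kappa$, so \eqref{eq:invariant} holds initially. Now assume it at
the start of a step. We mark the values after the step by a prime, and we omit the cell
index where possible.

\emph{Step 1: the stored data are accurate.} The linear system of the step gives
\begin{equation}\label{eq:dtheta}
 \theta'-\theta=\sigma\theta-\varrho\,\bar\Sigma^{-1}(\Delta z+v),\qquad
 \varrho=(1+\sigma)\,\beta/\bar\beta\in[1,1+C\tau].
\end{equation}
Let $\bar\theta$ be the value of $\theta$ at the last refresh. Suppose that
$|\theta-\bar\theta|_Q^*\le2\tau$. Then Lemmas~\ref{lem:entropic}\,b) and
\ref{lem:sampling} show that
\begin{equation}\label{eq:metric}
 (1-C\tau)\,\bar\Sigma\preceq\Sigma(\theta)\preceq(1+C\tau)\,\bar\Sigma.
\end{equation}
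Hence $|\theta|_Q^*\le2\sqrt r$, and \eqref{eq:dtheta} yields
\begin{equation}\label{eq:move}
 |\theta'-\theta|_Q^*\le2m_Q.
\end{equation}
By Lemma~\ref{lem:refresh} and induction over the steps since the last refresh, the
supposition holds at the start of every step. Since $z_Q$ has moved by at most $\tau$ in
the norm $|\cdot|_Q$, and $\gamma\le1$, we also obtain
\begin{equation}\label{eq:stale}
 |e-\bar e|_\theta\le C\tau,\qquad|\gamma-\bar\gamma|\le C\tau,\qquad
 \tfrac12E_Q\le\bar E_Q\le2E_Q.
\end{equation}
The last inequalities use $\lambda\tau=\kappa^2$.

\emph{Step 2: the change in one cell.} We have $m_Q\le3\tau$. By
Lemma~\ref{lem:entropic}\,b) and \eqref{eq:move},
\[
 |e'-e-\Delta z-\Sigma(\theta)(\theta'-\theta)|_\theta\le Cm_Q^2\le C\tau m_Q.
\]
We insert \eqref{eq:dtheta} and use \eqref{eq:metric} and
$|\Sigma(\theta)\theta|_\theta=|\theta|_\theta^*\le\sqrt r$. This gives
\[
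 |e'-(e-v)|_\theta\le\sigma\sqrt r+C\tau m_Q.
\]
If $Q\in\cA$, then $\tau_Q\le\tau\le\kappa^2$ and $\bar\gamma\ge\kappa$. So
\eqref{eq:stale} implies
\[
 |e-v|_\theta\le\Big(1-\frac{\tau_Q}{\bar\gamma}\Big)\gamma
 +\frac{\tau_Q}{\bar\gamma}\,|e-\bar e|_\theta
 \le\gamma-\tau_Q\Big(1-\frac{C\tau}{\kappa}\Big)\le\gamma-\frac{\tau_Q}2.
\]
If $Q\notin\cA$, then $|e-v|_\theta=\gamma$. In both cases $|e'|_\theta\le3\kappa$.
Passing from $|\cdot|_\theta$ to $|\cdot|_{\theta'}$ costs a factor $1+Cm_Q$. Therefore
\begin{equation}\label{eq:onestep}
 \gamma_Q'\le\gamma_Q-\tfrac12\tau_Q\,1_\cA(Q)+\nu_Q,\qquad
 \nu_Q:=\sigma\sqrt r+C\kappa\,m_Q,\qquad\|\nu\|_w\le C\kappa\tau.
\end{equation}

\emph{Step 3: the change of the potential.} For $s,s'\in[0,1]$ we have
$e^{-s+s'}\le1-s/2+2s'$. From \eqref{eq:onestep}, \eqref{eq:stale} and the
Cauchy--Schwarz inequality we deduce
\begin{equation}\label{eq:potential}
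 \Psi'-\Psi\le\lambda\sum_Qw_QE_Q\Big(-\frac{\tau_Q}4\,1_\cA(Q)+2\nu_Q\Big)
 \le\lambda\tau\Big(-\frac{\|1_\cA\bar E\|_w^2}{8\,\|\bar E\|_w}
 +C\kappa\,\|\bar E\|_w\Big).
\end{equation}
Suppose first that $\Psi\ge4\bar we^{\lambda\kappa}$. Then
$\|\bar E\|_w^2\ge\Psi^2/(4\bar w)\ge4\bar we^{2\lambda\kappa}$. The cells outside $\cA$
contribute at most $\bar we^{2\lambda\kappa}$ to $\|\bar E\|_w^2$. Hence
$\|1_\cA\bar E\|_w^2\ge\frac34\|\bar E\|_w^2$, and \eqref{eq:potential} gives
$\Psi'\le\Psi$ for small $\kappa$. If instead $\Psi<4\bar we^{\lambda\kappa}$, we use
$\lambda\nu_Q\le C\kappa^3\le\log2$ and get $\Psi'\le2\Psi$. In both cases
\eqref{eq:invariant} is preserved.

\emph{Step 4: the final error.} Let $z^*$ minimize $F$ on $P$. By convexity and
Lemma~\ref{lem:entropic}\,c),
\[
 F(z)-F(z^*)\le\nabla F(z)\cdot(z-z^*)
 =\frac1\beta\sum_Qw_Q\,\theta_Q\cdot\big(e_Q+\mu_Q(\theta_Q)-z_Q^*\big)
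 \le\frac{2r\bar w}{\beta}.
\]
After $n_*$ steps the right-hand side is at most $\varepsilon/4$.
\end{proof}

\section{Solution of the linear systems}\label{sec:linear}

The blocks $W_Q$ can differ by many orders of magnitude, so we solve the systems with
$H+W$ directly. For $d=3$ we cannot afford a new factorization in each step, and we
update it instead, as in \cite{DGLSY}. We use that $k\times k$ matrices can be multiplied
and inverted with $O(k^{5/2})$ operations \cite{BuH,CW}. By splitting into square blocks,
a matrix product in which one dimension is $k\le n$ and the other two are at most $n$
then costs $O(n^2\sqrt k)$ operations.

\begin{lemma}\label{lem:linear}
Let $W$ be block diagonal and symmetric positive definite. With $\Ot(h^{-d})$ operations
one can compute a factorization of $H+W$ with the following properties.
\begin{enumerate}[label=\alph*)]
\item A linear system is solved with $\Ot(h^{1-d})$ operations.
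\item If $K$ blocks of $W$ are replaced by symmetric positive definite blocks, the
factorization is updated with $\Ot(h^{1-d}\sqrt K)$ operations.
\end{enumerate}
\end{lemma}
\begin{proof}
For $T\in\fT$ consider the principal submatrix of $H+W$ for the cells in $T$, and let
$S_T$ be its Schur complement on $I(T)$. If $T$ is a leaf, let $A_T$ be this submatrix.
Otherwise let $A_T$ be indexed by the interfaces $I(T')$ of the children $T'$ of $T$. Its
diagonal blocks are the matrices $S_{T'}$, and its entries between different children are
those of $H$. A cell in $T'$ that is not in $I(T')$ is coupled only to cells in $T'$.
Hence, in both cases,
\[
 S_T=A_{\rm ii}-A_{\rm io}A_{\rm oo}^{-1}A_{\rm oi},\qquad A=A_T,
\]
where ${\rm i}$ denotes the indices in $I(T)$ and ${\rm o}$ the other indices. The
factorization consists of the matrices $A_T$ and $A_{\rm oo}^{-1}$ for all $T\in\fT$.

By Lemma~\ref{lem:cells} there are at most $C(\ell h)^{1-d}$ cubes of size $\ell\le C/h$,
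and their matrices have order at most $n_\ell=\Ot(\ell^{d-2})$. Computing the
factorization from the leaves upwards costs
$C\sum_\ell(\ell h)^{1-d}n_\ell^3=\Ot(h^{-d})$ operations. Forward elimination and back
substitution cost $C\sum_\ell(\ell h)^{1-d}n_\ell^2=\Ot(h^{1-d})$ operations, because
$d\le3$. This proves a).

For b), let $K_T$ be the number of changed cells in $T$. We visit the cubes with $K_T>0$
from the leaves upwards. Inductively, the change of $A_T$ is given in the form $UV^\top$,
where $U$ and $V$ have $k\le\min\{rK_T,n_\ell\}$ columns. The matrix
$D=I+V_{\rm o}^\top A_{\rm oo}^{-1}U_{\rm o}$ is invertible, since the new block
$A_{\rm oo}$ is positive definite. By the Woodbury formula, $A_{\rm oo}^{-1}$ changes by
$-A_{\rm oo}^{-1}U_{\rm o}D^{-1}V_{\rm o}^\top A_{\rm oo}^{-1}$, and $S_T$ changes by
\[
 \big(U_{\rm i}-A_{\rm io}A_{\rm oo}^{-1}U_{\rm o}\big)\,D^{-1}\,
 \big(V_{\rm i}-A_{\rm io}A_{\rm oo}^{-1}V_{\rm o}\big)^\top.
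\]
This is again a product of two factors with $k$ columns. If $k$ exceeds the order of
$S_T$, we multiply it out and use the identity as the second factor. The changes from the
children then combine to a change of the required form at the parent.

The work at $T$ is $O(n_\ell^2\sqrt{rK_T})$. By the Cauchy--Schwarz inequality, the
cubes of size $\ell$ together cost
\[
 \Ot\big(\ell^{2(d-2)}\,(\ell h)^{(1-d)/2}\,\sqrt K\big).
\]
This is $\Ot(h^{-1/2}\sqrt K)$ for $d=2$ and $\Ot(\ell h^{-1}\sqrt K)$ for $d=3$.
Summation over the sizes $\ell\le C/h$ proves b).
\end{proof}

\section{Complexity estimates}\label{sec:complexity}

Adding up the costs of the three preceding sections gives the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:pde}--\ref{asm:convex} hold, let \eqref{eq:ocp} be feasible, and
let $u^*$ be its solution. There is a randomized algorithm in exact real arithmetic,
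with fast matrix multiplication if $d=3$, which uses at most
\[
 C\,h^{-d}\,(N_\xi\log\Lambda)^c
\]
operations and tests and achieves the following with probability at least $1-1/\Lambda$.
\begin{enumerate}[label=\alph*)]
\item It returns $u\in\Uad$ with $j(u)\le j(u^*)+\varepsilon$ and
$g_i(y_i(u))\le\varepsilon$ for all $i$.
\item Suppose that some $\hat u\in\Uad$, which need not be known, satisfies
$g_i(y_i(\hat u))\le-1/\Lambda$ for all $i$. Then the algorithm can be run so that $u$ is
feasible and
\[
 \alpha\,\|u-u^*\|_{L^2(\partial\cD)}^2+\|y(u)-y(u^*)\|_{L^2(\Gamma;L^2(\cD))}^2
 \le2\varepsilon.
\]
\end{enumerate}
The exponent $c$ is absolute, and $C$ depends only on $\cD$, the mesh constants,
$a_{\min}$ and $a_{\max}$.
\end{theorem}
\begin{proof}
a) We set up \eqref{eq:reduced}, run Algorithm~\ref{alg:path} and return $u[c]$. As long
as all random subroutines have succeeded, $z$ lies in $P$, so $|\theta_Q|\le\beta R$ is
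polynomially bounded and Lemma~\ref{lem:sampling} applies. The number of calls is
polynomially bounded. By a union bound, all of them succeed with probability at least
$1-1/\Lambda$. In that case Lemmas~\ref{lem:path} and \ref{lem:reduction} give
\eqref{eq:goal}. We count the cost of a successful run; any run that exceeds this count
is stopped.

The tree, the local spaces, the matrix $H$, the initial point, the first refresh of all
cells and the first factorization cost $\Ot(h^{-d})$. By Lemma~\ref{lem:sampling},
\eqref{eq:weights}, \eqref{eq:steps} and \eqref{eq:refresh}, the later refreshes cost
$\Ot(1)$ times
\[
 \sum_t\sum_{Q\in\cR_t}\ell_Q^d\le\frac Ch\sum_t\omega_t
 \le\frac{C\sqrt{\bar w}}h\sum_t\sqrt{\omega_t}=\Ot(h^{-d}).
\]
Step $t$ changes at most $\omega_t$ blocks of $W$. By Lemmas~\ref{lem:cells} and
\ref{lem:linear}, all remaining work is
\[
 \sum_t\Ot\big(h^{1-d}\,(1+\sqrt{\omega_t})\big)=\Ot\big(h^{3(1-d)/2}\big).
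\]
This is $\Ot(h^{-d})$ because $d\le3$.

b) Put $\varepsilon'=\varepsilon/(2\Lambda R_0)$ and $s=\Lambda\varepsilon'$. By
convexity, the control $(1-s)u^*+s\hat u$ is feasible for the constraints
$g_i+\varepsilon'\le0$, and its cost is at most $j(u^*)+sR_0=j(u^*)+\varepsilon/2$. Apply
a) to these constraints with tolerance $\varepsilon'$, which replaces $\Lambda$ by
$\Lambda^C$. The resulting $u$ is feasible for \eqref{eq:ocp} and satisfies
$j(u)\le j(u^*)+\varepsilon$. The estimate follows because $j$ is quadratic and
$j'(u^*)(u-u^*)\ge0$.
\end{proof}

For a fixed number of parameters we can remove both the stochastic discretization and
the tests from the statement. Let $y_h(u;\xi)\in Y_h$ be the finite element solution of
\eqref{eq:pde} for the parameter value $\xi$, with boundary values $u(x_i)+b_i(\xi)$.
Consider the semi-infinite problem
\begin{equation}\label{eq:semi}
 \min_{u\in\Uad}\cJ(y_h(u;\cdot),u)\quad\text{subject to}\quad
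 y_a(x_i)\le y_h(u;\xi)(x_i)\le y_b(x_i)\quad\text{for all $i$ and all }\xi\in\Gamma.
\end{equation}

\begin{corollary}\label{cor:param}
Let Assumption~\ref{asm:pde} hold. Let $\xi$ be uniformly distributed on
$\Gamma=[-\sqrt3,\sqrt3]^N$, and let $a$, $f$ and the $b_i$ be affine in $\xi$. Let
$\Lambda\ge3$ bound $|y_a(x_i)|$, $|y_b(x_i)|$ and the quantities in
Assumption~\ref{asm:data} that do not involve $N_\xi$ or $g_i$. Suppose that
\eqref{eq:semi} is feasible. Then, in the setting of Theorem~\ref{thm:main},
\[
 C_N\,h^{-d}\,(\log\Lambda)^{cN}
\]
operations yield, with probability at least $1-1/\Lambda$, a control $u\in\Uad$ whose
cost exceeds the minimum of \eqref{eq:semi} by at most $\varepsilon$ and which violates
none of its constraints by more than $\varepsilon$. The constant $C_N$ also depends on
$N$.
\end{corollary}
\begin{proof}
Let $\cS$ consist of the polynomials of total degree at most $q$, and let $u\in\Uad$. For
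each $\xi$ let $y^{(1)}\in Y_h$ have the prescribed boundary values and vanish at the
interior nodes. Define $y^{(k+1)}\in y^{(k)}+V_h$ by
\[
 a_{\max}\int_\cD\nabla(y^{(k+1)}-y^{(k)})\cdot\nabla v
 =\int_\cD\big(f\,v-a\,\nabla y^{(k)}\cdot\nabla v\big)\qquad\forall v\in V_h.
\]
Then $y^{(q)}\in Y_h\otimes\cS$. Each step reduces the $H^1$-seminorm of the error by the
factor $\vartheta=1-a_{\min}/a_{\max}$. Hence $y^{(q)}$ differs from $y_h(u;\xi)$ by at
most $C_N\Lambda^C\vartheta^{q-1}$, uniformly in $\xi$. By C\'ea's lemma, a bound of the
same form holds for $y(u)-y^{(q)}$ in the mean square. The Legendre expansion gives
$\|v\|_{L^\infty(\Gamma)}\le(q+1)^N\|v\|_{L^2(\Gamma)}$ on $\cS$. Thus
\[
 \max_{i,\,\xi}\,|y_h(u;\xi)(x_i)-y_i(u)(\xi)|
 \le C_N\,\Lambda^C\,(q+1)^N\,\vartheta^{q-1}.
\]
For $q=\lceil C_N\log\Lambda\rceil$, both this error and the difference of the two
objectives are at most $\varepsilon/4$ on $\Uad$.

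Now apply Theorem~\ref{thm:main}\,a) with tolerance $\varepsilon/2$ to the functions
\eqref{eq:as} lowered by $\varepsilon/4$. The solution of \eqref{eq:semi} is feasible for
this problem, so the output has the stated properties. Both $N_\xi$ and the Lipschitz
constants are at most $(q+1)^N$. A test asks whether two polynomials of degree $q$ are
nonnegative on $\Gamma$. By \cite{Renegar}, the solvability of $m$ polynomial
inequalities of degree at most $q$ in $N$ real variables can be decided with
$(mq)^{O(N)}$ operations. Here $m=2N+1$, and the cost bound follows.
\end{proof}

The reduction of Section~\ref{sec:reduction} does not use convexity, and in the plane its
interfaces are very small. This allows global optimization. An example is the pointwise
chance constraint $\mathbb P(y_i\le y_b(x_i))\ge p$. It corresponds to taking for
$g_i(v)$ the lower $p$-quantile of $v-y_b(x_i)$, which is Lipschitz continuous if
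$\cS\subset L^\infty(\Gamma)$.

\begin{theorem}\label{thm:nonconvex}
Let $d=2$ and let Assumptions~\ref{asm:pde} and \ref{asm:data} hold. Let $U$ be the
interval $[u_a,u_b]$ or a subset of it with at most $\Lambda$ elements. Restrict the
nodal values of the control in \eqref{eq:ocp} to $U$. Suppose that this problem is
feasible, and let $u^*$ be a global solution. Then
$\exp\big(C(N_\xi\log\Lambda)^c\big)$ operations and tests yield, with probability at
least $1-1/\Lambda$, a control $u$ with nodal values in $U$ that satisfies
\eqref{eq:goal}.
\end{theorem}
\begin{proof}
Restrict all variables in \eqref{eq:reduced} to a grid of spacing $\zeta=\Lambda^{-C}$.
For the control values use $U$ itself if it is finite, and $u_a+\zeta\mathbb Z$
otherwise. Each $P_Q$ contains $\exp(\Ot(1))$ grid points, which we find by testing.

Take the point of Lemma~\ref{lem:reduction}\,a). Round the control values down if $U$ is
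an interval, and round the other entries of $c$ towards zero. Increase each $s_Q$ by
$\Lambda\sqrt r\,\zeta$ and round it up. This gives a grid point in $P$. The gradient of
$F$ is polynomially bounded on the convex hull of $P$, so for small $\zeta$ the value of
$F$ there is at most $j(u^*)+\varepsilon/2$. By Lemma~\ref{lem:reduction}\,b), it
suffices to minimize $F$ over the grid points in $P$.

Up to a constant, $F$ is a sum of terms that involve one cell or two neighbouring cells.
For each $T\in\fT$ and each choice of grid points on $I(T)$, we tabulate the minimum of
the sum of those terms that involve only cells in $T$. At a leaf this is done by
enumeration. Otherwise the table is obtained from the tables of the children by
enumerating all choices on their interfaces. By Lemma~\ref{lem:cells}\,c), these
interfaces contain at most $C\log\Lambda$ cells, so there are $\exp(\Ot(1))$ choices. The
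table at the root gives the minimum, and a minimizer is found by backtracking.
\end{proof}

\begin{remark}
\begin{enumerate}[label=\alph*)]
\item The power $h^{-d}$ in Theorem~\ref{thm:main} is the order of the number of nodes,
and hence of the size of the input. The case $N_\xi=1$ is the deterministic Dirichlet
control problem with control and state constraints.
\item With classical matrix multiplication, the work at a cube in
Lemma~\ref{lem:linear}\,b) grows by at most the factor $\sqrt{n_\ell}$. The bound of
Theorem~\ref{thm:main} keeps its form for $d=2$ and becomes $\Ot(h^{-7/2})$ for $d=3$.
\item Lemma~\ref{lem:basis} needs that the control does not act inside $\cD$. Our
argument therefore does not cover distributed control.
\end{enumerate}
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

On quasi-uniform meshes in two and three dimensions, a Dirichlet boundary control problem
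with control bounds and convex pointwise state constraints can be solved at a cost with
the same power of $h$ as one solve of the state equation. The coefficient may be rough
and the control cost may vanish.

This is a complexity result, and we have not implemented the algorithm. The exponent $c$
is large, rounding errors are not analyzed, and the cost is polynomial rather than linear
in $N_\xi$. All statements concern spatially discrete problems, so the finite element
error is a separate matter. It would be useful to obtain a cost that is linear in
$N_\xi$, and to avoid fast matrix multiplication in three dimensions.

\end{document}
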